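# Reusable Benchmarks via Low-Rank Structure: Evaluating Adaptively Developed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Models are developed in a loop: each is built after seeing how its predecessors scored on the same prompts. Collaborative evaluation exploits the low effective rank of model scores, but its guarantees treat the models as independent of the prompts. Adaptive data analysis allows the loop, but in the worst case needs $\Omega(\sqrt M/\varepsilon)$ prompts to evaluate $M$ models to accuracy $\varepsilon$. We determine how much low effective rank helps inside the loop.

Suppose that scores lie in $[0,1]$ and that prompts are i.i.d. and hidden from the developer. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the population covariance of the models actually submitted, and put $r_\varepsilon=\min_m\{m+(\varepsilon^{-1}\sum_{j>m}\lambda_j)^{1/2}\}$. We give an efficient black-box evaluator that, given a bound $r$ on $r_\varepsilon$, needs only $(1/\varepsilon^2+r/\varepsilon)\,\mathrm{polylog}(M/\varepsilon)$ prompts. When $M\ge r^2$, this is minimax optimal up to the logarithmic factor, for every bound on the spectral tails that allows unit total variance. The key step bounds the overfitting caused by Gaussian-noised averages by a log-determinant of the realized covariance. We also show that any matrix completion algorithm can be used to produce such noisy averages, at a cost set by its prediction error.

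## 1 Introduction

A benchmark is collected once and consulted many times. Its scores decide which checkpoint is kept and which variant is tried next, so later models depend on the prompts used to judge them. The average score on those prompts can then drift away from performance on the underlying distribution.

The models in such a sequence are also closely related. Fisch et al. [1] observe that model-by-prompt score matrices have low effective rank. Their method, CollabEval, uses this structure to skip prompts, and is intended for repeated evaluation during development. Its theory, however, takes the columns of the score matrix to be i.i.d., which fails once models are chosen using earlier reports.

Does the structure that makes evaluation cheaper also make a benchmark last longer? This is not obvious. The low-dimensional subspace is chosen by the developer in response to the reports. Moreover, a developer who locates a few benchmark prompts can change a model arbitrarily on them, with almost no effect on its population covariance.

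We show that the answer is yes, and find the rate. For a covariance matrix $\Sigma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, define the *reuse rank*

$$
r_\varepsilon(\Sigma)=\min_{m\ge0}\Big\{m+\Big(\frac1\varepsilon\sum_{j>m}\lambda_j\Big)^{1/2}\Big\}.
$$

Whenever this is at most $\sqrt M$, it replaces $\sqrt M$ in the price of adaptivity.

> **Summary of main contributions.** For $[0,1]$-valued scores and hidden i.i.d. prompts:
>
> 1. With $N$ prompts and Gaussian noise of level $\sigma$, overfitting is controlled by $\log\det(I+\Sigma/(N\sigma^2))$, where $\Sigma$ is the population covariance of the submitted models.
> 2. About $1/\varepsilon^2+r/\varepsilon$ prompts suffice for any adaptive sequence of $M$ models with reuse rank at most $r$. This is optimal up to $\mathrm{polylog}(M/\varepsilon)$ when $M\ge r^2$.
> 3. The noisy reports in item 1 can be generated from CollabEval-style estimates. The completion algorithm affects their cost, and their validity needs no stability assumption on it.

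## 2 Related work

CollabEval [1] combines matrix completion with prediction-powered inference [2]. Wu et al. [3] use historical scores to choose prompts when estimating accuracy on a fixed question bank. Neither work controls the gap between benchmark and population performance under adaptive development.

That gap is the subject of adaptive data analysis [4]. For $M$ unrestricted queries, noise addition [6] or subsampling [10] succeeds with $\tilde O(\sqrt M/\varepsilon^2)$ samples. Fingerprinting attacks give a lower bound of order $\sqrt M/\varepsilon+1/\varepsilon^2$ [7, 8]. Gribelyuk et al. [9] recently took up the difference between these bounds. Our upper bound lies below the unrestricted *lower* bound once $\sqrt M$ exceeds $r_\varepsilon+1/\varepsilon$ by a polylogarithmic factor, so no result for unrestricted queries implies it.

The closest structural result is that of Mania et al. [13], who show that similarity between models reduces overfitting. Their adaptive bound requires a small cover of all the models the developer *might* have submitted. Ours depends only on the realized sequence and has a matching lower bound. Variance-sensitive bounds [11, 12] do not exploit correlations between queries. Private multiplicative weights [14] and factorization mechanisms [15] use the queries on the entire prompt space. Leaderboard mechanisms [16, 17] track only best-so-far scores.

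Our proofs borrow several ideas:

- Information bounds for noisy Gaussian statistics are due to Russo and Zou [18], and log-determinants are standard in self-normalized concentration [19].
- We use the paired sample of Steinke and Zakynthinou [20], and a per-prompt stopping rule reminiscent of individual privacy filters [21].
- Predicting, checking and correcting comes from [5, 14, 22]. Estimating dyadic increments with fresh randomness resembles the difference estimators of [23].
- The lower bound is the attack of [8], with the fingerprinting lemma of [24], together with a calculation of its spectrum.
- The Poisson acceptance step in our sampler comes from exact simulation [25].

## 3 Background

Write $Pf$ for the population mean of a function $f$ of the prompt, and $P_Af$ for its mean on a sample $A$. Unsubscripted variances and covariances refer to $P$. Subscripted ones are empirical, normalized by the sample size. The *range* of $f$ is $\sup f-\inf f$.

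Let $S$ be a model's score function and $\hat S$ a prediction of it on a pool $A$. The control variate estimator underlying CollabEval scores a random subsample $J$ of $A$ and returns

$$
P_A\hat S+P_J(S-\hat S).\tag{1}
$$

If $J$ is drawn after $\hat S$ is fixed, this is unbiased for $P_AS$. When $S$ depends on $A$, however, $P_AS$ can itself be far from $PS$.

We use control variates a second time to remove this error. Suppose that the means and covariance of a vector $\mathbf a$ of anchor models were known. The regression-adjusted estimate of $PS$ would be

$$
P_AS-\mathrm{Cov}(F,S),\qquad F=\mathbf a^\top\mathrm{Cov}(\mathbf a)^{-1}(P_A\mathbf a-P\mathbf a).\tag{2}
$$

A single combination $F$ of anchors therefore serves every target model. Our evaluator learns such an $F$ from its own mistakes.

## 4 Evaluating Adaptively Developed Models

This section describes the setting and the methods. Formal statements are in Appendix A, algorithms in Appendix B, and proofs in Appendix C.

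### 4.1 A motivating example

A small spectrum gives no protection when exact averages are reported. Let $P$ be uniform on $2N$ prompts, and let the benchmark consist of $N$ draws. For $t\le 2N$, let model $t$ solve only prompt $t$. The reports reveal the benchmark. A final model that solves exactly the benchmark prompts scores $1$, although its true mean is at most $1/2$.

The covariance of all these models has trace at most $5/4$, however large $N$ is. Structure must therefore be combined with a limit on what the reports reveal.

### 4.2 Setting

The evaluator holds $N$ i.i.d. prompts from an unknown distribution $P$. In round $t=1,\dots,M$, the developer submits a model, identified with its measurable score function $S_t:\mathcal X\to[0,1]$. The evaluator reports an estimate $\hat\theta_t$ of $\theta_t=PS_t$.

The developer may know $P$ and has unlimited computation. It chooses $S_t$ from the earlier reports and an independent random seed, and sees nothing else about the benchmark. Our evaluators only run submitted models on benchmark prompts.

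Let $\Sigma_t$ be the covariance matrix of $S_1,\dots,S_t$ on a fresh prompt, and let $\Sigma=\Sigma_M$. These matrices are random because the models are.

### 4.3 Noisy reports

The simplest evaluator uses all $N$ prompts as one pool $A$ and reports $P_AS_t+\sigma\xi_t$, with independent standard normal $\xi_t$. Theorem A.1 shows that a model chosen afterwards overfits by at most about $\sqrt{\Gamma/N}$, where

$$
\Gamma=\log\det\big(I+\Sigma/(N\sigma^2)\big).
$$

The difficulty is circular. Leakage depends on the scores on the pool, and these resemble population scores only if little has leaked. To break the circle, the analysis gives up on a prompt just before its population leverage exceeds $1/8$. An exponential inequality that tolerates these removals shows that only about $\Gamma$ prompts are given up, and that the others leak only about $\Gamma$ nats.

### 4.4 Correcting the reports with anchors

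Noisy reports are nearly optimal at fixed accuracy. For small $\varepsilon$ we improve them with the adjustment (2).

A separate *checker* says whether a proposed report is acceptable, too high or too low. Each rejected model becomes an anchor and is added to $F$ with coefficient $\pm\varepsilon$. Theorem A.1 implies that fewer than $1/\varepsilon$ rejections occur, and the checker handles that many with $\tilde O(1/\varepsilon^2)$ prompts.

It remains to estimate $\mathrm{Cov}(F,S_t)$ while $F$ changes. We store $F$ as a sum of dyadic blocks, each with its own fresh batch of prompts. Whenever two blocks merge, we shrink their sum slightly. This bounds the total variance of all blocks, and hence the number of prompts consumed.

**Theorem 1 (The price of adaptivity: Informal).** *Fix upper bounds on the tail sums of the spectrum of $\Sigma$ that allow unit total variance, and let $r$ be the resulting reuse rank. If $M\ge r^2$, the number of prompts necessary and sufficient to evaluate $M$ adaptively developed models to accuracy $\varepsilon$ is $1/\varepsilon^2+r/\varepsilon$, up to $\mathrm{polylog}(M/\varepsilon)$.*

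### 4.5 Skipping prompts via matrix completion

Adding Gaussian noise to (1) does not give the reports of Section 4.3. The sampling error depends on the pool and on the completion algorithm, and could leak information about both.

Algorithm 3 instead turns a constant expected number of estimates of the form (1) into an almost exact draw from $\mathcal N(P_AS_t,\sigma^2)$. If the completion has mean squared error $v$ on the pool, this reads $\tilde O(v/\sigma^2+1/\sigma)$ further scores. The completion may depend on the pool and on past evaluations in any way.

## 5 Examples

The table applies Theorem 1 to three classes of spectra. In each row, the number of prompts is optimal up to logarithms whenever the middle entry is at most $\sqrt M$.

| Spectrum | Order of reuse rank | Prompts |
|---|---|---|
| Rank $d$ | $d$ | $\varepsilon^{-2}+d/\varepsilon$ |
| Rank $d$ plus residual variance $v$ per model | $d+\sqrt{Mv/\varepsilon}$ | $\varepsilon^{-2}+d/\varepsilon+\sqrt{Mv}/\varepsilon^{3/2}$ |
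| $\sum_{j>m}\lambda_j\le M(m+1)^{1-a}$, with $a>1$ | $(M/\varepsilon)^{1/(1+a)}$ | $\varepsilon^{-2}+(M/\varepsilon)^{1/(1+a)}/\varepsilon$ |

The last row corresponds to eigenvalues that decay like $Mj^{-a}$. At fixed accuracy, $N$ prompts then support about $N^{1+a}$ models, compared with about $N^2$ unrestricted ones.

## 6 Conclusion

Low effective rank reduces the number of prompts needed for adaptive development, and the reuse rank measures the reduction up to logarithms when $M\ge r_\varepsilon^2$. For smaller $M$, our lower bound equals the one for unrestricted queries and our upper bound need not be tight. The results are theoretical, and the constants and logarithms are not optimized. They concern the population spectrum, for which observed spectra such as those in [1] are evidence but not a certificate.

## Appendix A. Theoretical results

Throughout, $0<\varepsilon\le1/16$ and $0<\delta<1/2$. The letters $c,C,C_0$ denote positive universal constants.

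### A.1 Overfitting under noisy reports

**Theorem A.1.** *Let $A$ consist of $n$ i.i.d. draws from $P$, and fix $\sigma,b>0$. A developer adaptively chooses square-integrable functions $q_1,\dots,q_M$ and receives $P_Aq_t+\sigma\xi_t$, where the $\xi_t$ are independent standard normals. From its seed and these reports, it then chooses a function $g$ of range at most $b$. Let $\Sigma$ be the population covariance of the chosen $q_t$, and put*

$$
\Gamma=\log\det\Big(I+\frac{\Sigma}{n\sigma^2}\Big),\qquad H=\Gamma+\log\frac6\delta .
$$

*With probability at least $1-\delta$,*

$$
|P_Ag-Pg|\le13\sqrt{\frac{\mathrm{Var}(g)\,H}{n}}+\frac{83\,bH}{n}.
$$

Taking $g=S_i-S_j$ covers adaptively selected pairwise comparisons. The theorem also applies to an interaction stopped early, by setting the remaining $q_t$ to zero.

We use it with the following elementary bound. If $B\succeq0$ has trace at most $M$, then for $\kappa>0$ and any $m$,

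$$
\log\det(I+\kappa B)\le m\log(1+\kappa M)+\kappa\sum_{j>m}\lambda_j(B).\tag{3}
$$

**Corollary A.2.** *Let $\mu\ge1$, $\ell=\log(4M/\delta)$, $\sigma=\varepsilon/\sqrt{8\ell}$ and $N\ge C\mu\ell/\varepsilon^2$. With probability at least $1-\delta$, the noisy reports of Section 4.3 satisfy $|\hat\theta_t-\theta_t|\le\varepsilon$ for every $t$ with $r_1(\Sigma_t)\le\mu$.*

### A.2 The optimal number of prompts

**Theorem A.3.** *Let $\mu\ge1$, and run Algorithm 1 with*

$$
N\ge C\Big(\frac1{\varepsilon^2}+\frac\mu\varepsilon\Big)\log^5\frac{M}{\varepsilon\delta}
$$

*prompts. For every $P$ and every developer, with probability at least $1-\delta$, we have $|\hat\theta_t-\theta_t|\le\varepsilon$ for every $t$ with $r_\varepsilon(\Sigma_t)\le\mu$.*

Now let $L=(L_m)_{m\ge0}$ be any nonnegative sequence with $L_0\ge1$. Say that a developer *obeys $L$* under $P$ if $\sum_{j>m}\lambda_j(\Sigma)\le L_m$ for all $m$, whatever reports it receives.

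Let $N^*$ be the least $N$ with the following property. On every prompt space, some evaluator makes all $M$ reports $\varepsilon$-accurate with probability at least $0.95$, for every $P$ and every developer obeying $L$. This evaluator may have unlimited computation and may inspect each $S_t$ on the whole prompt space.

**Theorem A.4 (The price of adaptivity: Formal).** *Let $r=\min_m\{m+\sqrt{L_m/\varepsilon}\}$. Then*

$$
c\Big(\frac1{\varepsilon^2}+\frac{\min\{r,\sqrt M\}}{\varepsilon}\Big)\le N^*\le C\Big(\frac1{\varepsilon^2}+\frac r\varepsilon\Big)\log^5\frac M\varepsilon .
$$

### A.3 Skipping prompts

**Proposition A.5.** *Fix a pool $A$, scores $S$ and predictions $\hat S$ in $[0,1]$, and $0<\sigma<1/2$. Let $v=P_A(S-\hat S)^2$. Without knowing $v$, Algorithm 3 returns a value whose law is within total variation distance $\delta$ of $\mathcal N(P_AS,\sigma^2)$. The expected number of scores it reads is at most*

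$$
C\Big(\frac v{\sigma^2}+\frac1\sigma\Big)\log^2\frac1{\sigma\delta}.
$$

*Consequently, if the developer sees only these values, Theorem A.1 and Corollary A.2 hold for them with an additional failure probability $M\delta$, for any completion algorithm.*

This count excludes any scores read by the completion algorithm itself.

## Appendix B. Algorithm details

Algorithms 1 and 2 share the following parameters, with $C_0$ sufficiently large:

$$
\Lambda=\Big\lceil C_0\log\frac M{\varepsilon\delta}\Big\rceil,\quad h=\Big\lceil\frac1\varepsilon\Big\rceil,\quad R=\lceil\log_2h\rceil+2,\quad\sigma=\frac\varepsilon{\Lambda^2},\quad\gamma=\frac1{2R},\quad\omega=\frac\varepsilon{4R}.
$$

Note that $R\le\Lambda$ and $h\varepsilon\le2$.

**Algorithm 1: Anchor-corrected evaluation.**

Set aside the checker's holdouts and a base pool $A$ of $n_A=\lceil\Lambda^4\mu/\varepsilon\rceil$ prompts. Maintain an initially empty stack of *blocks*. Each block has a function $G$, a level, and a batch $C_G$ of prompt pairs. Write

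$$
q_{G,t}(x,x')=(G(x)-G(x'))\,S_t(x).
$$

On receiving $S_t$:

1. Compute
$$y=[P_AS_t+\sigma\xi]-\sum_{G\text{ in the stack}}[P_{C_G}q_{G,t}+\sigma\xi].$$
Each bracket has its own independent standard normal $\xi$. It is computed once per model and then cached.
2. Obtain $s=\mathrm{Check}(S_t,y)$. If $s=0$, report $y$ and end the round.
3. Otherwise make a *correction*. Push the block $s\varepsilon S_t$ at level $0$. While the top two blocks $G',G''$ have the same level $l$, discard their batches and replace them by $(1-\gamma)(G'+G'')$ at level $l+1$.
4. Let $G$ be the top block and $l$ its level. Let $\hat V$ be the mean of $(G(x)-G(x'))^2$ over $2^l\Lambda$ fresh pairs. Give $G$ a batch of $\lceil\Lambda^4\mu(2^l+\hat V/\varepsilon^2)\rceil$ further fresh pairs. Return to step 1.

Halt after step 3 of the $h$-th correction, or if the checker halts, or if the prompts run out. After halting, report $0$.

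**Algorithm 2: Check.**

Keep $R$ disjoint holdouts $B_1,\dots,B_R$, each of size $n_B=\lceil40\Lambda/\omega^2\rceil$. Keep functions $F_1,\dots,F_R$ and a counter $K$, all initially zero. Write

$$
z_i(q)=P_{B_i}q-\mathrm{Cov}_{B_i}(F_i,q).
$$

On input $(q,y)$:

1. Scan $i=1,\dots,R-1$. At the first $i$ with $|z_i(q)-z_{i+1}(q)|>\omega$, declare a *conflict at $i$*. With $s=\mathrm{sign}(z_i(q)-z_{i+1}(q))$, set
$$F_i\leftarrow F_i+s\omega q,\qquad F_{i+1}\leftarrow F_{i+1}-s\omega q/2,\qquad K\leftarrow K+2^i.$$
Halt if $K>h$. Otherwise restart the scan.
2. After a scan without conflict, return $\mathrm{sign}(y-z_1(q))$ if $|y-z_1(q)|>3\varepsilon/4$, and $0$ otherwise.

**Algorithm 3: A noisy report from a completed row.**

Here $\sigma$ is an input. Put $\ell=C_0\log(1/(\sigma\delta))$ and $\alpha=\sigma/(2\sqrt\ell)$. All draws from the pool are uniform and with replacement.

1. Let $\hat v$ be the mean of $(S-\hat S)^2$ over $\lceil\ell/\alpha\rceil$ draws. Put $n=\lceil\ell(\hat v+\alpha)/\alpha^2\rceil$.
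2. Compute an estimate $E_0$ by (1), using $n$ fresh draws.
3. Draw $Z\sim\mathcal N(0,1)$ conditioned on $|Z|\le\sqrt\ell$, and $k\sim\mathrm{Poisson}(2)$. Compute fresh estimates $E_1,\dots,E_k$ in the same way. Let $D_j$ be $(E_j-E_0)/\sigma$ clipped to $[-\ell^{-1/2},\ell^{-1/2}]$.
4. With probability $\prod_{j\le k}\frac{1+ZD_j}{2}$, return $E_0+\sigma Z$. Otherwise return to step 3.

## Appendix C. Proofs

### C.1 Proof of Theorem A.1

We first prove an inequality for noisy linear measurements of random signs, in which coordinates may be removed during the interaction.

**Lemma C.1.** *Let $u$ be uniform on $\{\pm1\}^n$, and let $y_t=\langle d_t,u\rangle+\xi_t$ for $t\le M$, with independent standard normal $\xi_t$. Let*

$$
[n]=J_0\supseteq J_1\supseteq\dots\supseteq J_M\supseteq J_{M+1}=\emptyset .
$$

*Suppose that $d_t$, $J_t$, and the real numbers $f_i$ for $i\in J_{t-1}\setminus J_t$ are functions of $y_1,\dots,y_{t-1}$. Put*

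$$
w_t=\min_{\beta}\Big\{\|\beta\|^2+2\sum_{i\in J_t}\Big(d_t(i)-\sum_{s<t}\beta_sd_s(i)\Big)^2\Big\},\qquad W=\sum_{t\le M}\log(1+w_t).
$$

*Then*

$$
\mathbb E\exp\Big(\sum_i(u_if_i-f_i^2)-\frac W2\Big)\le1.
$$

*Proof.* List the coordinates of $(u,y)$ as follows: the signs in $J_0\setminus J_1$, then $y_1$, then the signs in $J_1\setminus J_2$, then $y_2$, and so on, ending with the signs in $J_M$. Within each group use increasing index. Let $\varphi_v$ be the $\mathcal N(0,v)$ density.

Fix $y$, which freezes this order and all the $d_t$. Consider an auxiliary Gaussian vector $(U,Y)$ with $U\sim\mathcal N(0,2I)$ and $Y_t=\langle d_t,U\rangle+\xi_t$. Factoring its density at $(u,y)$ in two ways gives

$$
\prod_i\varphi_2(u_i)\prod_t\varphi_1(y_t-\langle d_t,u\rangle)=\prod_i\varphi_{v_i}(u_i-m_i)\prod_t\varphi_{1+w_t}(y_t-\nu_t).
$$

The right side consists of the conditional densities in the listed order. In particular $v_i\le2$. The conditional variance of $Y_t$ is $1+w_t$, because this is the least-squares error of predicting $Y_t$ from $Y_1,\dots,Y_{t-1}$ and $(U_i)_{i\notin J_t}$.

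Each conditional mean and variance involves only vectors $d_s$ and sets $J_s$ that are determined by earlier coordinates. So, when $y$ varies again, each is a function of the earlier coordinates alone.

Comparing normalizing constants gives $\prod_i(2/v_i)=e^W$. Since $v_i\le2$, we also have

$$
\frac{u_i^2}4-\frac{(u_i-m_i)^2}{2v_i}\le\frac{u_im_i}2-\frac{m_i^2}4.
$$

Therefore

$$
e^{-W/2}\prod_t\varphi_1(y_t-\langle d_t,u\rangle)\le\prod_t\varphi_{1+w_t}(y_t-\nu_t)\prod_ie^{u_im_i/2-m_i^2/4}.
$$

Let $Q$ be the law that generates the coordinates in the listed order, drawing each sign fairly and each $y_t$ from $\mathcal N(\nu_t,1+w_t)$. By the last display, the expectation in the lemma is at most

$$
\mathbb E_Q\prod_i\exp\Big(u_i\Big(\frac{m_i}2+f_i\Big)-\frac{m_i^2}4-f_i^2\Big).
$$

Both $m_i$ and $f_i$ are known before $u_i$ is drawn. Each factor has conditional mean at most one, because $\cosh(a+f)\le e^{(a+f)^2/2}\le e^{a^2+f^2}$. ∎

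We now prove the theorem. By scaling, assume $b=1$. Put $\ell=\log(6/\delta)$.

**Step 1: pairing.** Draw $2n$ independent prompts $x_i^\pm$ and independent fair signs $u_i$. Let the pool consist of $X_i=x_i^{u_i}$, and put $X_i'=x_i^{-u_i}$. The $X_i'$ are i.i.d. from $P$, independently of the seed and the reports.

Let $\tilde q_t=(q_t-Pq_t)/(n\sigma)$. Conditionally on the seed and all the $x_i^\pm$, observing report $t$ is equivalent to observing

$$
y_t=\langle d_t,u\rangle+\xi_t,\qquad d_t(i)=\frac{\tilde q_t(x_i^+)-\tilde q_t(x_i^-)}2.
$$

We apply Lemma C.1 under this conditioning.

**Step 2: population leverage.** Let $\beta_t$ attain

$$
V_t=\min_\beta\Big\{\|\beta\|^2+nP\Big(\tilde q_t-\sum_{s<t}\beta_s\tilde q_s\Big)^2\Big\},
$$

and let $e_t=\tilde q_t-\sum_{s<t}\beta_{t,s}\tilde q_s$. The numbers $1+V_t$ are the successive Schur complements of $I+\Sigma/(n\sigma^2)$. Hence $\Gamma=\sum_t\log(1+V_t)$.

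Define $\psi_t=e_t^2/(1+V_t)$ and $\rho_t=\sum_{s\le t}\psi_s$. Since $nP\psi_t\le V_t/(1+V_t)\le\log(1+V_t)$,

$$
nP\rho_M\le\Gamma.\tag{4}
$$

Take

$$
J_t=\{i:\rho_t(x_i^+)+\rho_t(x_i^-)\le1/8\}.
$$

This set is determined before $y_t$ is observed. Let $T_i$ be the first $t\le M$ with $i\notin J_t$, or $M$ if there is none. Put

$$
\zeta_i^\pm=\min\{1/8,\rho_{T_i}(x_i^\pm)\},\qquad Z=\sum_i(\zeta_i^++\zeta_i^-).
$$

If $i\notin J_M$, then $\zeta_i^++\zeta_i^-\ge1/8$. Consequently $n-|J_M|\le8Z$, and for every $i$,

$$
\sum_{t:\,i\in J_t}\big(\psi_t(x_i^+)+\psi_t(x_i^-)\big)\le\zeta_i^++\zeta_i^-.
$$

Using $\beta_t$ in the definition of $w_t$ gives

$$
\begin{aligned}
1+w_t&\le1+\|\beta_t\|^2+\sum_{i\in J_t}\big(e_t(x_i^+)^2+e_t(x_i^-)^2\big)\\
&\le(1+V_t)\Big(1+\sum_{i\in J_t}\big(\psi_t(x_i^+)+\psi_t(x_i^-)\big)\Big).
\end{aligned}
$$

Taking logarithms and summing yields $W\le\Gamma+Z$.

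**Step 3: bounding $Z$.** Let $Z'=\sum_i\zeta_i^{-u_i}$, and take $f_i=2(\zeta_i^+-\zeta_i^-)$. This number is determined when $i$ is removed, as the lemma requires. We have

$$
\sum_iu_if_i=2Z-4Z',\qquad\sum_if_i^2\le Z/2.
$$

By Lemma C.1 and Markov's inequality, except with probability $e^{-\ell}$,

$$
2Z-4Z'-\frac Z2-\frac{\Gamma+Z}2\le\ell.
$$

That is, $Z\le4Z'+\Gamma/2+\ell$.

Next, $Z'\le\sum_i\min\{1/8,\rho_M(X_i')\}$, and $e^{4x}\le1+5.2x$ on $[0,1/8]$. Condition now on the seed and the reports, and use (4). This shows that $4Z'\le5.2\Gamma+\ell$ except with probability $e^{-\ell}$. Outside these two events, $Z\le6\Gamma+2\ell$, so

$$
n-|J_M|\le48H,\qquad W/2+2\ell\le3.5H.\tag{5}
$$

**Step 4: the final function.** Put $v=\mathrm{Var}(g)$ and

$$
\eta=\min\Big\{\frac1{10},\sqrt{\frac{3.5H}{12nv}}\Big\},\qquad a=\eta(g-Pg),\qquad\bar a=a+4a^2.
$$

These depend only on the seed and the reports. Since $|a|\le1/10$, we have $2\bar a^2\le4a^2$.

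Take $f_i=\bar a(x_i^+)-\bar a(x_i^-)$ for $i\in J_M$, and $f_i=0$ otherwise. For $i\in J_M$,

$$
u_if_i-f_i^2\ge(\bar a-2\bar a^2)(X_i)-(\bar a+2\bar a^2)(X_i')\ge a(X_i)-(a+8a^2)(X_i').
$$

For $i\notin J_M$, the last expression is at most $\eta$. By Lemma C.1, except with probability $e^{-\ell}$,

$$
\sum_ia(X_i)\le\sum_i(a+8a^2)(X_i')+\eta(n-|J_M|)+W/2+\ell.
$$

Since $|a+8a^2|\le1.8|a|\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$, we have $Pe^{a+8a^2}\le e^{12\eta^2v}$. The first sum on the right is therefore at most $12n\eta^2v+\ell$, except with probability $e^{-\ell}$. With (5), this gives

$$
P_Ag-Pg\le12\eta v+\frac{48H}n+\frac{3.5H}{\eta n}\le13\sqrt{\frac{vH}n}+\frac{83H}n.
$$

Repeat Step 4 for $-g$. The six exceptional events have total probability at most $\delta$. ∎

### C.2 Proof of Corollary A.2

With probability at least $1-\delta/2$, every noise term is at most $\varepsilon/2$ in absolute value. For each $t$, apply Theorem A.1 to the first $t$ rounds, with $g=S_t$ and failure probability $\delta/(2M)$.

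For $C\ge8$ we have $N\sigma^2\ge\mu$. If $r_1(\Sigma_t)\le\mu$, then (3) gives $\Gamma\le\mu\log(1+M)+\mu$. Hence $H=O(\mu\ell)$, and $|P_AS_t-\theta_t|\le\varepsilon/2$ for $C$ large. ∎

### C.3 Proof of Theorem A.3

We first analyze the checker. We use the empirical Bernstein inequality [26, Theorem 1]: for a fixed function $f$ of range at most $1$ and an i.i.d. sample $B$ of size $n$, with probability at least $1-3e^{-x}$,

$$
|P_Bf-Pf|\le\sqrt{2x\,\mathrm{Var}_B(f)/n}+3x/n.
$$

On this event,

$$
P_Bf-Pf-\tfrac12\mathrm{Var}_B(f)\le4x/n.\tag{6}
$$

**Lemma C.2.** *Suppose that Algorithm 2 receives at most $M+h$ adaptive calls with $[0,1]$-valued $q$. Suppose also that the caller learns about the holdouts only through the verdicts, and stops after $h$ nonzero verdicts. With probability at least $1-\delta/2$, the checker never halts, and each verdict $s$ satisfies*

$$
s=0\ \Rightarrow\ |y-Pq|\le\varepsilon,\qquad s\ne0\ \Rightarrow\ s(y-Pq)\ge\varepsilon/2.
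$$

*Proof.* At any moment, let $h_i$ count the conflicts at $i$ for $1\le i<R$. Let $h_0\le h$ count the nonzero verdicts, and put $h_R=0$. Then $K=\sum_{i\ge1}2^ih_i$. The halting rule allows at most $h$ conflicts, so there are at most $T=R(M+2h)$ comparisons. Each has an outcome in $\{0,+1,-1\}$.

Define

$$
\Phi_i=P_{B_i}F_i-PF_i-\tfrac12\mathrm{Var}_{B_i}(F_i),\qquad\Psi=\sum_{i=1}^R2^i\Phi_i.
$$

Adding $aq$ to $F_i$ raises $\Phi_i$ by at least $a(z_i(q)-Pq)-a^2/8$. In a conflict at $i$, the two terms involving $Pq$ cancel in $\Psi$. Thus $\Psi$ rises by at least $2^i\omega^2(1-\frac18-\frac1{16})$, and at all times

$$
\Psi\ge\omega^2K/2.\tag{7}
$$

Fix $i$ and all randomness other than $B_i$. The execution is then determined by the outcomes of the comparisons involving $z_i$. Exactly $h_{i-1}+h_i$ of these have been nonzero, and $F_i$ changes only at nonzero outcomes.

After the $k$-th nonzero outcome, $F_i$ is therefore one of at most $(2T)^k$ functions that do not depend on $B_i$. Each has range at most $2h\omega\le1$. Apply (6) with $x=k\Lambda$, and take a union bound over these functions, over $k\ge1$ and over $i$. For $C_0$ large, with probability at least $1-\delta/4$, we have at all times

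$$
\Phi_i\le\frac{4\Lambda}{n_B}(h_{i-1}+h_i)\qquad\text{for all }i.
$$

This is trivial when $h_{i-1}+h_i=0$, since then $F_i=0$. Summing gives

$$
\Psi\le\frac{4\Lambda}{n_B}(2h_0+3K)\le\frac{\omega^2}{10}(2h+3K).
$$

Together with (7), this forces $K\le h$, so the checker never halts.

Since $2^{R-1}>h$, there is no conflict at $R-1$. Hence $F_R=0$, and the calls coincide with those of an execution in which all comparisons involving $z_R$ are forced to have outcome zero. That execution is independent of $B_R$. By Hoeffding's inequality, except with probability $\delta/4$, all its calls satisfy $|P_{B_R}q-Pq|\le\omega$.

After a scan without conflict, we conclude that $|z_1(q)-Pq|\le R\omega=\varepsilon/4$. Both implications follow. ∎

We now prove the theorem. Let Algorithm 1 have an unlimited supply of fresh prompts. We show that, on one event of probability at least $1-\delta$, it is accurate and uses at most $N$ prompts through every round $t$ with $r_\varepsilon(\Sigma_t)\le\mu$. This suffices, because $r_\varepsilon(\Sigma_t)$ is nondecreasing in $t$ by eigenvalue interlacing.

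Let $F$ be the sum of the blocks in the stack. There are at most $R$ blocks. A block $G$ at level $l$ has $2^l\le h$ and range at most $b=2^l\varepsilon$. Write $V=2\,\mathrm{Var}(G)$. Under $P\otimes P$, the function $q_{G,t}$ has mean $\mathrm{Cov}(G,S_t)$, variance at most $V$, and range at most $2b$.

**Step 1: the good event.** For $C_0$ large, the following hold together with probability at least $1-\delta$.

(a) The conclusion of Lemma C.2 holds.

(b) Each of the at most $(h+1)M$ noise variables satisfies $|\xi|\le\sqrt\Lambda$.

(c) Each estimate in step 4 satisfies $V\le2\hat V+2^l\varepsilon^2$ and $\hat V\le2V+2^l\varepsilon^2$. This follows from multiplicative Chernoff bounds for $2^l\Lambda$ variables in $[0,b^2]$.

(d) The bound of Theorem A.1 holds with $H=\Gamma+\Lambda/4$ in the following cases: for the base pool, with $g=F$ after each correction; and for each batch $C_G$, with each $g=q_{G,t}$ put to it.

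To justify (d), regard everything outside the pool or batch in question as its developer. That developer sees the sample only through noisy averages. For a batch, first condition on the history up to the choice of its size. In each case, stop the interaction when $g$ is chosen, and set $g=0$ if that moment never comes. There are at most $h(M+1)$ applications.

From now on, work on this event, up to the end of a round $t$ with $r_\varepsilon(\Sigma_t)\le\mu$.

**Step 2: the log-determinants.** There is an $m\le\mu$ with $\sum_{j>m}\lambda_j(\Sigma_t)\le\varepsilon\mu^2$. The second-moment matrix $B$ of $S_1,\dots,S_t$ is a rank-one update of $\Sigma_t$. It therefore satisfies $\sum_{j>m+1}\lambda_j(B)\le\varepsilon\mu^2$, and its trace is at most $M$.

Because of caching, each model is put to each batch at most once. The covariance of the queries put to a batch is thus dominated by $b^2$ times a principal submatrix of $B$. If the batch has size $n$, then

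$$
\frac{b^2}{n\sigma^2}\le\frac{2^l}\mu\le\frac2{\mu\varepsilon}.
$$

Similarly, $1/(n_A\sigma^2)\le1/(\mu\varepsilon)$. By (3), every application in (d) so far has

$$
H\le2\mu\log(1+2M/\varepsilon)+2\mu+\Lambda/4\le\mu\Lambda.\tag{8}
$$

**Step 3: accuracy of the adjustment.** By (c), each batch has size at least $\Lambda^4\mu\max\{2^l,V/(2\varepsilon^2)\}$. For every model $S_{t'}$ put to it, (d) and (8) give

$$
|P_{C_G}q_{G,t'}-\mathrm{Cov}(G,S_{t'})|\le19\varepsilon\Lambda^{-3/2}+166\varepsilon\Lambda^{-3}.
$$

Sum over at most $\Lambda$ blocks and include the noise, using (b). For $C_0$ large, each proposal $y$ for a model $S$ satisfies

$$
|y-z|\le\varepsilon/4,\qquad\text{where }z=P_AS-\mathrm{Cov}(F,S).\tag{9}
$$

**Step 4: progress.** Define the concave quadratic

$$
\Phi(f)=P_Af-Pf-\tfrac12\mathrm{Var}(f).
$$

If $F_0$ is the sum of the blocks below $G$ in the stack, call $p(G)=\Phi(F_0+G)-\Phi(F_0)$ the *gain* of $G$. The gain does not change while $G$ remains in the stack, and the gains sum to $\Phi(F)$.

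At a correction, (a) and (9) give $s(z-PS)\ge\varepsilon/4$. The new block therefore has gain

$$
s\varepsilon(z-PS)-\tfrac12\varepsilon^2\mathrm{Var}(S)\ge\varepsilon^2/8.
$$

At a merge $G=(1-\gamma)(G'+G'')$, expanding the quadratic gives

$$
\begin{aligned}
p(G)&=(1-\gamma)\big(p(G')+p(G'')\big)+\tfrac12\gamma(1-\gamma)\mathrm{Var}(G'+G'')\\
&\ge(1-\gamma)\big(p(G')+p(G'')\big)+\tfrac\gamma2\mathrm{Var}(G).
\end{aligned}
$$

Each contribution is shrunk at most $R$ times, and $(1-\gamma)^R\ge1/2$. Let $\mathcal V$ be the sum of the variances of all blocks created so far by merges. After $j$ corrections,

$$
\Phi(F)\ge\frac{j\varepsilon^2}{16}+\frac{\mathcal V}{8R}.
$$

On the other hand, $F$ has range at most $h\varepsilon\le2$. By (d) and (8),

$$
\Phi(F)\le13\sqrt{\frac{\mathrm{Var}(F)H}{n_A}}-\frac{\mathrm{Var}(F)}2+\frac{166H}{n_A}\le\frac{251H}{n_A}\le\frac{251\varepsilon}{\Lambda^3}<\frac\varepsilon{16}.
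$$

Hence $j<1/\varepsilon\le h$ and $\mathcal V\le R\varepsilon/2$. The algorithm does not halt, so every report has received verdict $0$ and is $\varepsilon$-accurate by (a).

**Step 5: counting prompts.** At most $h/2^l$ blocks are created at level $l$. Over the blocks that receive batches, we therefore have

$$
\sum2^l\le Rh,\qquad\sum V\le\frac{h\varepsilon^2}2+2\mathcal V\le2R\varepsilon.
$$

By (c), $\sum(2^l+\hat V/\varepsilon^2)=O(R/\varepsilon)$. The base pool, the variance estimates and the batches use $O(\Lambda^5\mu/\varepsilon)$ prompts in total. The checker uses $Rn_B=O(\Lambda^4/\varepsilon^2)$. ∎

### C.4 Proof of Theorem A.4

Since $L_0\ge1$, we have $r\ge1$. The upper bound is Theorem A.3 with $\mu=r$ and $\delta=0.05$.

For the lower bound, suppose that an evaluator succeeds with $N$ prompts. One Bernoulli model followed by zero models obeys $L$. The evaluator must therefore distinguish Bernoulli means $1/2\pm2\varepsilon$, which requires $N\ge c/\varepsilon^2$.

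Now put

$$
\pi=16\varepsilon,\quad n=\lceil\pi N\rceil,\quad U=2500n,\quad T=(300n)^2,\quad b=1500n.
$$

We show that $\min\{r,\sqrt M\}<3700n$. Together with $N\ge c/\varepsilon^2$, this gives the claim. Suppose instead that $\min\{r,\sqrt M\}\ge3700n$, so that $T\le M$.

**Construction.** The prompt space is $\{\bot\}\cup([U]\times\{0,1\}^T)$. Draw independent uniform keys $\kappa_i\in\{0,1\}^T$. Let $P$ put mass $\pi/U$ on each $(i,\kappa_i)$ and the remaining mass on $\bot$. Let $D$ be the set of indices that appear in the benchmark, so that $\mathbb E|D|\le n$.

The developer keeps numbers $Z(i)$, initially zero. Index $i$ is *active* until $Z(i)\ge b$. In round $t\le T$, the developer draws $p_t$ uniformly from $[0,1]$, and then independent bits $c_t(i)\sim\mathrm{Bernoulli}(p_t)$. Let $c_t'(i)=c_t(i)$ for active $i$, and $c_t'(i)=0$ otherwise. The submitted model is

$$
S_t(\bot)=0,\qquad S_t(i,z)=c_t'(i)\oplus\kappa_{i,t}\oplus z_t.
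$$

Thus $\theta_t/\pi=U^{-1}\sum_ic_t'(i)$. Let $a_t$ be $\hat\theta_t/\pi$ clipped to $[0,1]$. For each active $i$, the developer adds $(a_t-p_t)(c_t(i)-p_t)$ to $Z(i)$. After round $T$, it submits zero models.

**The developer obeys $L$.** The matrix $\Sigma$ always has rank at most $U$ and trace at most $\pi T$. For $m<U$,

$$
\sqrt{L_m/\varepsilon}\ge r-U\ge1200n=4\sqrt T,
$$

so $L_m\ge\pi T$. For $m\ge U$, the tail sum is zero.

**The evaluator fails.** Condition on the benchmark, the evaluator's randomness and the earlier rounds. The bits $c_t'(i)\oplus\kappa_{i,t}$ for $i\notin D$ are uniform and independent of $(p_t,c_t)$, so condition on them too. Then $a_t$ is a function of the bits $c_t(i)$ for active $i\in D$.

Let $G(p)$ be the conditional mean of $a_t$ given $p_t=p$. Differentiating this polynomial shows that the expected increase in $\sum_{i\in D}Z(i)$, given $p_t=p$, is $p(1-p)G'(p)$. Integrating by parts,

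$$
\int_0^1p(1-p)G'(p)\,dp=\int_0^1(2p-1)G(p)\,dp\ge\frac16-\int_0^1|G(p)-p|\,dp.
$$

Each $Z(i)$ stays below $b+1$. Summing over rounds and using Jensen's inequality gives

$$
\frac1T\sum_t\mathbb E|a_t-p_t|\ge\frac16-\frac{n(b+1)}T\ge\frac16-0.017.
$$

For $i\notin D$, the process $Z(i)$ is a martingale whose increments have second moment at most $1/4$. By Kolmogorov's inequality, $i$ becomes inactive with probability at most $T/(4b^2)=0.01$. Hence

$$
\mathbb E|\theta_t/\pi-p_t|\le\frac1{2\sqrt U}+\frac nU+0.01\le0.021.
$$

It follows that $T^{-1}\sum_t\mathbb E|a_t-\theta_t/\pi|>1/8$. But the evaluator succeeds with probability at least $0.95$ for every choice of keys. This makes each term at most $1/16+1/20<1/8$, a contradiction. ∎

### C.5 Proof of Proposition A.5

Write $\bar S=P_AS$. By a multiplicative Chernoff bound, $v\le2(\hat v+\alpha)$ except with probability $e^{-\ell/4}$. On this event, Bernstein's inequality gives

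$$
\mathbb P(|E_j-\bar S|>\alpha)\le2\exp\Big(-\frac{n\alpha^2}{2v+4\alpha/3}\Big)\le2e^{-\ell/6}.
$$

Condition on such a $\hat v$ and on an $E_0$ with $|E_0-\bar S|\le\alpha$. The $D_j$ are then i.i.d., with some mean $\Delta$ satisfying $|\Delta|\le\ell^{-1/2}$. Clipping occurs only when $|E_j-\bar S|>\alpha$, and always $|E_j-E_0|\le2$. Since $E_j$ is unbiased for $\bar S$,

$$
\Big|\Delta-\frac{\bar S-E_0}\sigma\Big|\le\frac4\sigma e^{-\ell/6}.
$$

Given $Z=z$, the acceptance probability is

$$
\mathbb E\Big(\frac{1+z\Delta}2\Big)^k=e^{z\Delta-1}\ge e^{-2}.
$$

The accepted $Z$ therefore has the law $\mathcal N(\Delta,1)$ conditioned on $|Z|\le\sqrt\ell$. This conditioning removes mass $O(e^{-\ell/2})$. Altogether, the output is within total variation distance $O(e^{-\ell/6}/\sigma)$ of $\mathcal N(\bar S,\sigma^2)$, which is at most $\delta$ for $C_0$ large.

By Wald's identity, the expected number of estimates given $\hat v$ is at most $1+2e^2$. Since $\mathbb E\hat v=v$, the expected number of scores read is $O(\ell(v+\alpha)/\alpha^2)$, as claimed.

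Finally, the total variation bound holds conditionally on the pool, the history and the predictions. Coupling round by round, the reports agree with exact noisy averages except with probability $M\delta$. ∎
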